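\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf A Direct Proof and a Correction of the\\ $(\gamma,\delta)$-Model Order Reduction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bajaj, Beck and Gupta reduce continuous-time linear systems by minimizing $\gamma+\delta$ subject to a strict matrix inequality. Their main theorem states that a solution gives a reduced model which is stable and, under a suitable driving input, satisfies an $\mathcal L_2$ error bound for all $\mathcal L_2$ inputs and disturbances. We prove the error bound at every feasible point by completing one square and integrating. The stability statement needs a correction. The minimum is never attained, so the theorem is vacuous for exact minimizers. For feasible points it is false whenever the problem is feasible and the driving input matrix is nonzero. However, an explicit substitution turns every feasible point into one whose reduced model is stable and has the same order, parameters and output. The proofs use only linear algebra, integration and Lyapunov's stability criterion.
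\end{abstract}

\section{Introduction}
A reduced order model (ROM) that runs alongside a full order model (FOM) has to follow it through disturbances that were unknown at design time. Bajaj, Beck and Gupta \cite{BBG} achieve this by giving the ROM a driving input, computed from the states of both models. The ROM and the driving input come from one optimization problem, called $\mathcal P_1$. This note gives an elementary account of their main theorem on that problem \cite[Theorem 3.2]{BBG}.

\subsection{Literature Review}
The theorem has two conclusions, which are obtained by different means.
\begin{enumerate}
\item \textbf{Error Bound:} This is taken from the characterization of $(\gamma,\delta)$-similarity by Pirastehzad, van der Schaft and Besselink \cite[Theorem 2]{PSB}, the closest earlier work. They prove an equivalence, using Riccati equations, the Kalman--Yakubovich--Popov lemma and dissipativity. Only its sufficiency half is needed for model reduction. Nonzero initial states are discussed in \cite[Remark 7]{PSB} and \cite[Section V]{BBG}, and a nonlinear version of the notion appears in \cite{BMTG}.
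\item \textbf{Stability:} This is taken from \cite[Theorem 3.1]{BBG}, which asserts that the matrix inequality alone makes the ROM stable. The argument combines dissipativity, a decomposition of the response, and an $\mathcal L_2$ test for stability.
\end{enumerate}

Our tools are classical. The integration in Theorem \ref{thm:bound} is the storage function argument of Willems \cite{Willems}, in the form used for the easy half of the bounded real lemma \cite{Boyd}. The substitution in Lemma \ref{lem:shift} is a feedback transformation and a change of coordinates, as in geometric control \cite{Wonham}. Our contribution is their use to shorten and correct the argument of \cite{BBG}.

\subsection{Motivation}
The driving input never acts on the FOM. Once the feedback loop is closed, the state matrix of the two models is therefore block triangular, and its diagonal blocks show exactly what is stable. The block belonging to the ROM is its state matrix \emph{plus a feedback term}. Moving that term into the model gives a stable ROM with no further analysis of trajectories.

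\subsection{Contributions}
For a strictly proper linear time-invariant FOM of any order, we show that:
\begin{enumerate}
\item every feasible point of $\mathcal P_1$ satisfies the error bound, from any initial state (Theorem \ref{thm:bound});
\item every feasible point yields, after an explicit substitution, a stable $(\gamma,\delta)$-ROM with the same $\gamma$ and $\delta$ (Theorem \ref{thm:main});
\item $\mathcal P_1$ has no minimizer and, if it is feasible, all its feasible models are stable exactly when the driving input matrix is zero (Theorem \ref{thm:sharp}).
\end{enumerate}
Thus we do not prove that the unmodified ROM is stable in general, because this is false. Item 2 supplies the stable ROM with no extra hypothesis and no loss in the bound.

Section \ref{sec:prelim} states the problem, Section \ref{sec:main} contains the proofs, Section \ref{sec:example} gives a counterexample to \cite[Theorem 3.1]{BBG}, and Section \ref{sec:conclusion} concludes.

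\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|$ for the norm of $\mathcal L_2[0,\infty)$, and $\col$ for stacking vectors. Also, $|v|_R^2=v^\top Rv$ and $\operatorname{He}(M)=M+M^\top$. Blocks determined by symmetry are written $*$. A system is called stable ($0$-asymptotically stable in \cite{BBG}) if its state matrix is Hurwitz.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
\subsection{Preliminaries}
Consider
\begin{equation}
\dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i,
\end{equation}
where $i=1$ is the FOM $\Sigma^n$, of order $n$, and $i=2$ is the ROM $\Sigma^r$, of order $r<n$. The inputs $u_1,u_2$ have equal dimensions, as do the outputs $y_1,y_2$. The signal $d_1$ is the disturbance and $d_2$ is the driving input.

\begin{definition}[\cite{BBG,PSB}]\label{def:rom}
Let $\gamma,\delta>0$. The system $\Sigma^r$ is a \emph{$(\gamma,\delta)$-ROM} of $\Sigma^n$ if both are stable and some $\epsilon,\mu,\rho>0$ have the following property. For all $u_1,u_2,d_1\in\mathcal L_2$ there is a $d_2\in\mathcal L_2$ such that, from zero initial states,
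\begin{align}
\|y_1-y_2\|^2\le{}&\gamma\|u_1-u_2\|^2+(\delta-\epsilon)\|\col(u_1,u_2)\|^2\nonumber\\
&+(\mu-\epsilon)\|d_1\|^2-\rho\|d_2\|^2.\label{eq:bound}
\end{align}
\end{definition}
\smallskip
Here $d_2$ may depend on the other signals, as it does in \cite[Definition 1]{PSB} and in the feedback implementation of \cite{BBG}.

With $x=\col(x_1,x_2)$ and $w=\col(u_1,u_2,d_1)$, the two models read $\dot x=Ax+Bd_2+Ew$, where
\[
A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\
B=\begin{bmatrix}0\\E_2\end{bmatrix},\
E=\begin{bmatrix}B_1&0&E_1\\0&B_2&0\end{bmatrix}.
\]
Put
\[
C=\begin{bmatrix}C_1&-C_2\\0&0\end{bmatrix},\quad
D=\begin{bmatrix}0\\I\end{bmatrix},\quad
R=\begin{bmatrix}I&0\\0&\eta I\end{bmatrix},
\]
and let $Q$ be the symmetric matrix with
\[
w^\top Qw=\gamma|u_1-u_2|^2+\delta(|u_1|^2+|u_2|^2)+\mu|d_1|^2.
\]

\subsection{Problem Statement}
Problem $\mathcal P_1$ is to minimize $\gamma+\delta$ over $A_2,B_2,C_2$, $X\succ0$, $\Pi$ and $\gamma,\delta>0$, subject to
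\begin{equation}\label{eq:BMI}
M:=\begin{bmatrix}
\operatorname{He}(AX+B\Pi)&*&*\\
E^\top&-Q&*\\
CX+D\Pi&0&-R
\end{bmatrix}\prec0.
\end{equation}
Problem $\mathcal P_0$ has the additional constraint that $A_2$ be Hurwitz. The matrix $E_2$ and the scalars $\eta,\mu>0$ are not listed as decision variables in \cite{BBG}. Our constructions leave them unchanged, so they may be either prescribed or optimized.

For a stable FOM, \cite[Theorem 3.2]{BBG} states that if $\mathcal P_1$ has a solution, then its matrices $A_2,B_2,C_2$ define a stable $(\gamma,\delta)$-ROM. A numerical solver returns a feasible point, so we pose the question for all such points.

\begin{problem}\label{prob}
Given a feasible point of $\mathcal P_1$, establish \eqref{eq:bound} and produce a stable $(\gamma,\delta)$-ROM of order $r$.
\end{problem}

\section{$(\gamma,\delta)$-Model Order Reduction}\label{sec:main}
We first rewrite \eqref{eq:BMI} as a scalar inequality. Given $X\succ0$ and $\Pi$, let $P=X^{-1}$ and $F=\Pi P=[F_1\ \ F_2]$, partitioned like $x$. Define the quadratic form
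\begin{align*}
\Phi(x,w)={}&2x^\top P\big((A+BF)x+Ew\big)-w^\top Qw\\
&+|C_1x_1-C_2x_2|^2+\eta^{-1}|Fx|^2.
\end{align*}

\begin{lemma}\label{lem:square}
Inequality \eqref{eq:BMI} holds if and only if, for some $\epsilon>0$ and all $x,w$,
\begin{equation}\label{eq:Phi}
\Phi(x,w)\le-\epsilon(|x|^2+|w|^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $z=(C+DF)x=\col(C_1x_1-C_2x_2,Fx)$ and $v=\col(Px,w,\zeta)$, with $\zeta$ arbitrary. Since $2\zeta^\top z-|\zeta|_R^2=z^\top R^{-1}z-|\zeta-R^{-1}z|_R^2$,
\[
v^\top Mv=\Phi(x,w)-|\zeta-R^{-1}z|_R^2.
\]
The linear map $v\mapsto(x,w,\zeta-R^{-1}z)$ is invertible. Hence $M\prec0$ exactly when $\Phi$ is negative definite.
\end{proof}

In the rest of this section, $\epsilon$ denotes a constant satisfying \eqref{eq:Phi} at the feasible point under consideration.

\begin{theorem}\label{thm:bound}
At every feasible point of $\mathcal P_1$:
\begin{enumerate}
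\item for all $w\in\mathcal L_2$ and all $x(0)$, the driving input $d_2=Fx$ lies in $\mathcal L_2$, and \eqref{eq:bound} holds with $\rho=1/\eta$ and with $x(0)^\top Px(0)$ added on the right;
\item $A_1$ and $A_2+E_2F_2$ are Hurwitz.
\end{enumerate}
\end{theorem}
\begin{proof}
With $d_2=Fx$, inequality \eqref{eq:Phi} gives, almost everywhere,
\[
\tfrac{\mathrm d}{\mathrm dt}(x^\top Px)+|y_1-y_2|^2+\eta^{-1}|d_2|^2\le w^\top Qw-\epsilon|w|^2.
\]
Integrate over $[0,\tau]$, discard $x(\tau)^\top Px(\tau)\ge0$, and let $\tau\to\infty$. The integral on the right converges because $w\in\mathcal L_2$. This gives both $d_2\in\mathcal L_2$ and the bound.

Setting $w=0$ in \eqref{eq:Phi} gives $\operatorname{He}(P(A+BF))\prec0$. By Lyapunov's criterion,
\[
A+BF=\begin{bmatrix}A_1&0\\E_2F_1&A_2+E_2F_2\end{bmatrix}
\]
is Hurwitz, and hence so are its diagonal blocks.
\end{proof}

It remains to make $A_2+E_2F_2$ the state matrix of the ROM. The next lemma moves any feedback $Kx_2$ from the driving input into the model. It also rescales $x_2$, so that the margin $\epsilon$ covers the cost of the new driving input.

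\begin{lemma}\label{lem:shift}
Take a feasible point of $\mathcal P_1$ and any matrix $K$ of the size of $F_2$. Let $G=[F_1\ \ F_2-K]$, choose $\theta>0$ with $\theta^2|G|^2<\epsilon\eta$, and put $T=\diag(I_n,\theta I_r)$. Then
\begin{gather*}
\tilde A_2=A_2+E_2K,\quad \tilde B_2=\theta B_2,\quad \tilde C_2=\theta^{-1}C_2,\\
\tilde X=TXT,\quad \tilde\Pi=\theta GXT
\end{gather*}
is a feasible point with the same $E_2,\gamma,\delta,\eta,\mu$. Its feedback gain is $\tilde F=\theta GT^{-1}$. When both points use their own feedback, the same $w$, and initial states related by $\tilde x(0)=Tx(0)$, the ROM outputs coincide.
\end{lemma}
\begin{proof}
We have $\tilde P=T^{-1}PT^{-1}$, so $\tilde F=\tilde\Pi\tilde P=\theta GT^{-1}$. Block multiplication gives
\[
(\tilde A+B\tilde F)T=T(A+BF),\quad \tilde E=TE,\quad \tilde CT=C.
\]
Thus $\tilde x=Tx$ along trajectories, and the outputs coincide. The same identities give
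\begin{align*}
\tilde\Phi(Tx,w)&=\Phi(x,w)+\eta^{-1}\big(\theta^2|Gx|^2-|Fx|^2\big)\\
&\le-\big(\epsilon-\eta^{-1}\theta^2|G|^2\big)|x|^2-\epsilon|w|^2.
\end{align*}
So $\tilde\Phi$ is negative definite, and Lemma \ref{lem:square} applies.
\end{proof}

The solution of Problem \ref{prob} follows by taking $K=F_2$.

\begin{theorem}\label{thm:main}
Take any feasible point of $\mathcal P_1$ and any $\theta>0$ with $\theta^2|F_1|^2<\epsilon\eta$. Then
\begin{equation}\label{eq:ROM}
\begin{split}
\dot{\tilde x}_2&=(A_2+E_2F_2)\tilde x_2+\theta B_2u_2+E_2\tilde d_2,\\
\tilde y_2&=\theta^{-1}C_2\tilde x_2
\end{split}
\end{equation}
is a stable $(\gamma,\delta)$-ROM of $\Sigma^n$, with driving input $\tilde d_2=\theta F_1x_1$. From zero initial states, its output equals that of the original ROM driven by $d_2=Fx$. Moreover, $\mathcal P_0$ and $\mathcal P_1$ have the same feasible pairs $(\gamma,\delta)$, and hence the same infimum.
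\end{theorem}
\begin{proof}
By Lemma \ref{lem:shift} with $K=F_2$, the model \eqref{eq:ROM} belongs to a feasible point with the same $(\gamma,\delta)$, the same output, and feedback $\tilde F\tilde x=\theta F_1x_1$. Theorem \ref{thm:bound} gives stability of both models when applied to the original point, and gives \eqref{eq:bound} when applied to the new one. The new point is therefore feasible for $\mathcal P_0$. Conversely, every feasible point of $\mathcal P_0$ is feasible for $\mathcal P_1$.
\end{proof}

\begin{remark}
If $A_2$ is already Hurwitz, no substitution is needed: Theorem \ref{thm:bound} shows that the original model is a $(\gamma,\delta)$-ROM. This covers the combination with a stable balanced truncation in \cite[Section VI]{BBG}.
\end{remark}

\begin{remark}
If $A_1$ is Hurwitz and $\mu$ is free, feasible points exist. Take $A_2=-I$, $B_2=0$, $C_2=0$, $F=0$ and $P=\diag(P_1,I)$, where $P_1\succ0$ solves $\operatorname{He}(P_1A_1)+C_1^\top C_1=-I$. Then $\Phi$ equals
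\[
-|x_1|^2-2|x_2|^2+2x_1^\top P_1(B_1u_1+E_1d_1)-w^\top Qw,
\]
which is negative definite for $\delta=\mu>|P_1[B_1\ \ E_1]|^2$.
\end{remark}

We now settle the statement of \cite[Theorem 3.2]{BBG} under both meanings of ``solution''.

\begin{theorem}\label{thm:sharp}
The following hold.
\begin{enumerate}
\item $\mathcal P_1$ has no minimizer.
\item If $E_2=0$, the model of every feasible point is itself a stable $(\gamma,\delta)$-ROM.
\item If $E_2\ne0$, every feasible pair $(\gamma,\delta)$ also occurs at a feasible point, with the same $E_2,\eta,\mu$, at which $A_2$ has an eigenvalue with positive real part.
\end{enumerate}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:BMI} is strict and $M$ is continuous in $\delta$, so $\delta$ can be lowered at every feasible point. This proves 1). Claim 2) is Theorem \ref{thm:bound} with $E_2=0$. For 3), use Lemma \ref{lem:shift} with $K=sE_2^\top$. The trace of $A_2+sE_2E_2^\top$ is positive for large $s$.
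\end{proof}

For exact minimizers, \cite[Theorem 3.2]{BBG} is therefore true, but only because its hypothesis never holds. For feasible points, its error bound always holds, while its stability claim fails whenever $E_2\neq0$ and the problem is feasible. By 3), restricting to nearly optimal points does not restore that claim.

\section{Numerical Example}\label{sec:example}
Let $n=2$, $r=1$, and take the stable FOM
\[
A_1=\begin{bmatrix}-2&1\\-1&-2\end{bmatrix},\quad
B_1=C_1^\top=\begin{bmatrix}1\\0\end{bmatrix},\quad
E_1=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Choose $A_2=B_2=C_2=E_2=1$, $X=I$, $\Pi=[0\ \ 0\ \ {-4}]$, $\gamma=\delta=\mu=1$ and $\eta=16$. For $x=\col(a,b,c)$,
\begin{align*}
-\Phi={}&a^2+3b^2+2c^2+(a+c)^2+(u_1-u_2)^2\\
&+(u_1-a)^2+(u_2-c)^2+(d_1-b)^2.
\end{align*}
This form is positive definite, so \eqref{eq:BMI} holds by Lemma \ref{lem:square}. Yet $A_2=1$ is unstable, which contradicts \cite[Theorem 3.1]{BBG}. Theorem \ref{thm:main} with $\theta=1$ replaces the model by the stable $(1,1)$-ROM $\dot{\tilde x}_2=-3\tilde x_2+u_2+\tilde d_2$, $\tilde y_2=\tilde x_2$, with $\tilde d_2=0$.

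The example also locates the gap in the earlier proof. That proof splits the response into a free part and a zero-state part, and applies the dissipation inequality to the latter. The inequality, however, requires $d_2$ to be the feedback of the very trajectory to which it is applied. For $w=0$ and $x(0)=\col(0,0,1)$, we have $x_2=e^{-3t}$ and $d_2=-4e^{-3t}$. The zero-state response of the ROM to this $d_2$ is $e^{-3t}-e^{t}$, which is not in $\mathcal L_2$.

\section{Discussion and Conclusion}\label{sec:conclusion}
Both guarantees of $(\gamma,\delta)$-model order reduction come from the single inequality \eqref{eq:Phi}. Its integral is the error bound, and its restriction to $w=0$ shows that $A_2+E_2F_2$ is Hurwitz. The stability constraint can thus be dropped from $\mathcal P_0$, as proposed in \cite{BBG}, provided that the computed model is replaced by \eqref{eq:ROM}. The replacement requires no further optimization, and its driving input uses only the state of the FOM.

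Theorem \ref{thm:bound} also gives the bound for nonzero initial states in \cite[Lemma 4]{BBG}, without the Riccati equations or the hypothesis on zeros used there. Since \eqref{eq:BMI} forces $A_1$ to be Hurwitz, that bound never applies to an unstable FOM.

The substitution need not preserve a prescribed parametrization of the ROM, such as that of moment matching. In that setting, stability should be imposed or checked separately. We have not treated the interconnection and controller estimates of \cite{BBG}.

\begin{thebibliography}{9}
\bibitem{BBG} S. Bajaj, C. L. Beck, and V. Gupta, ``Online model order reduction of linear systems via $(\gamma,\delta)$-similarity,'' arXiv:2504.10437, 2025. All comments and statement numbers refer to the version with this title.
\bibitem{PSB} A. Pirastehzad, A. van der Schaft, and B. Besselink, ``Comparison of non-deterministic linear systems by $(\gamma,\delta)$-similarity,'' arXiv:2303.11015, 2023.
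\bibitem{BMTG} S. Bajaj, V. S. Madabushi, M. Tucker, and V. Gupta, ``Comparison of non-deterministic nonlinear systems,'' arXiv:2606.27464, 2026.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, pp. 321--393, 1972.
\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Wonham} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed. Springer, 1985.
\end{thebibliography}
\end{document}
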